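\documentclass[12pt,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,booktabs,cite}

\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\po}{p_{\mathrm{o}}}
\newcommand{\pn}{p_{\mathrm{n}}}
\newcommand{\pe}{p_{\mathrm{e}}}
\newcommand{\pt}{p_{\mathrm{t}}}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{Convergence of the Transfer Actor-Critic Algorithm: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The transfer actor-critic algorithm (TACT) of Li, Zhao, Chen, Palicot and Zhang learns when to switch base stations off, starting from a policy learned on a related task. Its convergence proof passes to a differential equation and then invokes a general theorem on two-time-scale stochastic approximation. In this paper, we prove convergence directly. We first show by a contraction estimate that the critic follows the value of the current strategy. We then take a minimal limit point of these values and show that the algorithm cannot keep leaving it, because this would create a smaller limit point. Finally, we show that the value is exactly constant after finitely many stages, so that the strategy converges even when actions are tied. The proof needs only textbook facts about martingales and the Bellman equation. It covers every temperature, projection bound and transferred policy, and it bounds the distance to an optimal strategy explicitly.
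\end{abstract}

\section{Introduction}
Base stations (BSs) are dimensioned for peak traffic and draw considerable power even when lightly loaded. A radio access network can therefore save energy by putting some of them to sleep. Li \textit{et al.} \cite{tact} modelled this choice as a Markov decision process (MDP) and proposed the transfer actor-critic algorithm (TACT), which blends the policy being learned with a policy imported from an earlier task. Their main theorem states that the algorithm converges with probability (w.p.) 1, whatever the initial and imported policies are, and that the limit approaches an optimal strategy as a projection bound grows \cite[Theorems 2 and 4]{tact}.

The existing arguments for this kind of algorithm go through an ordinary differential equation (ODE). The authors of \cite{tact} interpolate the iterates in continuous time, extract an ODE by the Arzel\`a--Ascoli theorem and construct a Lyapunov function. They then appeal to the two-time-scale asynchronous theory of Konda and Borkar \cite{kb}, which also underlies the later analyses in \cite{bbg,gb}. Perkins and Leslie \cite{pl} made the hypotheses of this theory easier to verify by working with differential inclusions. Recently, Singh, Borkar and Moulines \cite{sbm} obtained convergence rates for a projected actor-critic algorithm by means of Poisson equations, the Skorokhod map and a Lyapunov function. In \cite{kb,bbg,gb,sbm} the projection acts on the learned policy itself. TACT instead keeps an unprojected policy, which can diverge, so these results do not apply to it verbatim.

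In this paper, we use only the direction in which the actor moves. Suppose that the value of the current strategy is close to a vector $v$. As long as it stays close, the actor raises the weights of the actions that look good relative to $v$ and lowers the weights of those that look bad. Hence, up to a vanishing error, the value can leave a small neighborhood of $v$ only at a point that is below $v$ in every coordinate. If $v$ is a minimal limit point, this cannot happen infinitely often. The speeds at which different weights move play no role in this argument, and the projection causes no difficulty because it is monotone.

Several ingredients are borrowed. Lemma~\ref{lem:id} is the performance difference identity \cite{howard,kl}. Our estimate for the critic adapts the maximum-norm argument for asynchronous stochastic approximation \cite{tsitsiklis}. Examining the first exit from a neighborhood of a limit point is an old device in optimization \cite{nurminskii}, and monotone policy improvement is also central to the recent analysis of a different algorithm in \cite{ov}. The sum of the state values, which we use to select a limit point, is the Lyapunov function of \cite{kb,tact}. Sorting actions by the sign of their limiting error is standard \cite{kb,gb,aklm}, as is the resulting exponentially small optimality gap \cite{kb,gb}. For the projected algorithm, \cite{sbm} identifies the equilibria with a face of the parameter box on which the value is constant and optimal within the box. What we add is the argument by a minimal limit point, and the short complete proof that it makes possible.

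The resulting proof has three advantages.
\begin{itemize}
\item It needs no ODE, no compactness in a function space, no derivative of the value function and no convergence theorem from stochastic approximation.
\item It shows that the strategy converges to a single point, also when several actions are tied.
\item It allows any temperature and any projection bound, and it asks of the transfer rate only that it tend to zero.
\end{itemize}

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:alg} describes the algorithm and its step sizes. Section~\ref{sec:conv} proves the main result, Theorem~\ref{thm:main}, with one estimate carried out in the Appendix. Section~\ref{sec:ex} works out two examples, and Section~\ref{sec:end} concludes. Table~\ref{tb:sym} collects the notation.

\begin{table}
\centering
\caption{Notation.}
\label{tb:sym}
\begin{tabular}{r|l}
\toprule
Symbol & Meaning\\
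\midrule
$\pn,\ \pe,\ \po$ & Native, exotic (transferred) and overall policy\\
$\tau,\ \pt$ & Temperature and projection bound\\
$\pi^{(k)},\ v^{(k)}$ & Strategy at stage $k$ and its true value $V^{\pi^{(k)}}$\\
$V^{(k)}$ & The critic's estimate at stage $k$\\
$\delta^{(k)},\ \delta_v(s,a)$ & Observed error, and mean error relative to a vector $v$\\
$\alpha(\cdot),\ \beta(\cdot),\ \zeta(\cdot)$ & Critic, actor and transfer rates\\
$\alpha_k(s),\ \beta_k(s,a)$ & Steps actually applied at stage $k$\\
\bottomrule
\end{tabular}
\end{table}

\section{System model and problem formulation}
\label{sec:model}
\subsection{System model}
Consider an MDP with finite state space $\cS$, finite action space $\cA$ and discount factor $\gamma\in[0,1)$. In \cite{tact}, a state lists the quantized traffic loads, an action lists the active BSs, and the cost combines energy and delay. We use no further property of the network.

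At stage $k=1,2,\ldots$, the controller observes a state $s^{(k)}$ and chooses an action $a^{(k)}$. Given the past and $(s^{(k)},a^{(k)})=(s,a)$, the next state has distribution $\cP(\cdot|s,a)$, and the observed cost $C^{(k)}$ has mean $C(s,a)$. We assume $|C^{(k)}|\le C_{\max}$ for a constant $C_{\max}$, which is automatic if the cost is a function of the state and action.

The MDP is \textit{communicating} if every state can be reached from every other with positive probability under some sequence of actions. This property is implicit in \cite[Lemma 1]{tact}, according to which all states recur. It is needed for optimality at all states, since nothing is learned at a state that is never visited. It will not be needed for convergence.

Throughout, $\|\cdot\|$ is the largest absolute entry of a vector or table, and inequalities between vectors are entrywise.

\subsection{Problem formulation}
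A \textit{strategy} $\pi$ assigns a distribution $\pi(s,\cdot)$ on $\cA$ to each state. If $P_\pi$ is its transition matrix and $C_\pi$ its vector of mean costs, then its value is
\[
V^\pi=(I-\gamma P_\pi)^{-1}C_\pi .
\]
For $v\in\mathbb{R}^{\cS}$, the \textit{mean temporal difference (TD) error} relative to $v$ is
\[
\delta_v(s,a)=C(s,a)+\gamma\sum_{s'}\cP(s'|s,a)v(s')-v(s).
\]
Clearly $\|\delta_u-\delta_v\|\le2\|u-v\|$. The optimal value $V^*=\min_\pi V^\pi$ satisfies the Bellman equation $\min_a\delta_{V^*}(s,a)=0$ for all $s$. An action attaining this minimum is optimal at $s$, and a strategy that uses only optimal actions has value $V^*$ \cite{puterman}.

Following \cite{tact}, a \textit{policy} is a real table $p(s,a)$. At temperature $\tau>0$, it defines the strategy
\[
\pi_p(s,a)=\frac{e^{p(s,a)/\tau}}{Z_p(s)},\qquad Z_p(s)=\sum_{a}e^{p(s,a)/\tau}.
\]
The problem is to show that the strategies produced by TACT converge w.p. 1 and to compare their limit with an optimal strategy.

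\section{The transfer actor-critic learning framework}
\label{sec:alg}
\subsection{The update rules}
Fix $\tau>0$, a projection bound $\pt>0$ and an exotic policy $\pe$. Let $\clip(x)$ be the point of $[-\pt,\pt]$ nearest to $x$. The initial tables $V^{(1)}$, $\pn^{(1)}$ and $\po^{(1)}$ are fixed but arbitrary. Let $\nu_1(s,k)$ and $\nu_2(s,a,k)$ count the occurrences of $s$ and of $(s,a)$ in stages $1,\ldots,k$. Put
\[
\alpha_k(s)=\alpha(\nu_1(s,k))\ \text{ if } s=s^{(k)},\qquad
\beta_k(s,a)=\beta(\nu_2(s,a,k))\ \text{ if } (s,a)=(s^{(k)},a^{(k)}),
\]
and let both be zero otherwise. Stage $k$ of TACT \cite[Algorithm 1]{tact} has three parts.

(i) Action selection: Draw $a^{(k)}$ from $\pi^{(k)}(s^{(k)},\cdot)$, where $\pi^{(k)}=\pi_{\po^{(k)}}$.

(ii) Critic update: With $\delta^{(k)}=C^{(k)}+\gamma V^{(k)}(s^{(k+1)})-V^{(k)}(s^{(k)})$, set
\begin{equation}
\label{eq:critic}
V^{(k+1)}(s)=V^{(k)}(s)+\alpha_k(s)\delta^{(k)}.
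\end{equation}

(iii) Actor update: Set
\begin{equation}
\label{eq:native}
\pn^{(k+1)}(s,a)=\pn^{(k)}(s,a)-\beta_k(s,a)\delta^{(k)}.
\end{equation}
For the executed pair $(s,a)$, with $z=\zeta(\nu_2(s,a,k))$, set
\begin{equation}
\label{eq:overall}
\po^{(k+1)}(s,a)=\clip\bigl((1-z)\pn^{(k+1)}(s,a)+z\,\pe(s,a)\bigr).
\end{equation}
The other entries of $\po$ do not change.

\subsection{The step sizes}
\begin{assumption}
\label{as:steps}
The rate $\alpha$ is positive and eventually nonincreasing, and
\[
\sum_k\alpha(k)=\infty,\qquad \sum_k\alpha(k)^{3/2}<\infty,\qquad
\limsup_{k\to\infty}\frac{\alpha(\lfloor xk\rfloor)}{\alpha(k)}<\infty\quad(0<x<1).
\]
The rate $\beta\ge0$ satisfies $\sum_k\beta(k)=\infty$ and $\beta(k)=o(\alpha(k))$. The rate $\zeta(k)\in[0,1]$ tends to zero.
\end{assumption}

These conditions follow from those of \cite{tact}. That paper requires $\sum_k\beta(k)=\infty$ and $\zeta(k)=o(\beta(k))$, and it imposes the step-size conditions of \cite{kb} by reference. We use the latter as restated in \cite[Assumption 1]{bbg} and \cite[Assumption 3]{gb}, with the critic on the faster time scale. They contain $\beta(k)=o(\alpha(k))$ and everything we ask of $\alpha$ except $\sum_k\alpha(k)^{3/2}<\infty$. They also require the partial sums $A(k)=\sum_{j\le k}\alpha(j)$ to satisfy $A(2k)/A(k)\to1$. This gives $A(k)=O(k^{1/4})$. By monotonicity, $\alpha(k)=O(A(k)/k)=O(k^{-3/4})$, so the remaining condition holds too. In particular, Assumption~\ref{as:steps} covers the rates $1/k$, $1/(k\log k)$ and $\theta^k$, $0<\theta<1$, used in the simulations of \cite{tact}.

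Under Assumption~\ref{as:steps}, both $\alpha$ and $\beta$ are square summable. Moreover, $\po^{(k)}$, $V^{(k)}$ and $\delta^{(k)}$ are bounded by deterministic constants. For $\po^{(k)}$ this is clear from \eqref{eq:overall}. For the other two, an update \eqref{eq:critic} with step at most $1$ cannot increase $\max\{\|V^{(k)}\|,C_{\max}/(1-\gamma)\}$, and at most $|\cS|\cdot|\{n:\alpha(n)>1\}|$ updates have a larger step.

\section{Convergence of the transfer actor-critic algorithm}
\label{sec:conv}
Assumption~\ref{as:steps} holds from now on. Before Theorem~\ref{thm:main}, we also assume that the MDP is communicating. We use three textbook facts \cite{williams}. A martingale whose increments have summable second moments converges w.p. 1. A square-integrable martingale $Y$ satisfies $\E\max_{k\le n}Y_k^2\le4\E Y_n^2$ (Doob's inequality). If $\sum_i x_i/i$ converges, then $n^{-1}\sum_{i\le n}x_i\to0$ (Kronecker's lemma).

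\subsection{Exploration, policy update and comparison of values}
The first lemma divides time into blocks in which every state is updated substantially.

\begin{lemma}
\label{lem:blocks}
There are a constant $K$ and deterministic stages $k_1<k_2<\cdots$, with $\alpha$ nonincreasing from $k_1$ on, such that the blocks $B_m=\{k_m,\ldots,k_{m+1}-1\}$ satisfy
\begin{equation}
\label{eq:blocks}
1\le\sum_{k\in B_m}\alpha(k)\le K,
\end{equation}
and such that w.p. 1 the following hold for every pair $(s,a)$.
\begin{itemize}
\item[(a)] The pair occurs infinitely often, $\beta_k(s,a)=o(\alpha(k))$, and $\alpha_k(s)\le K\alpha(k)$ for all large $k$.
\item[(b)] $\sum_{k\in B_m}\alpha_k(s)\ge1$ for all large $m$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $N=|\cS|$, and let $J_i$ indicate that $(s,a)$ occurs in the window $\{iN-N+1,\ldots,iN\}$. Let $q_i$ be the conditional probability of this event at the start of the window. Since $\po^{(k)}$ is bounded, all action probabilities are bounded away from zero. Also, $s$ is reachable from any state in fewer than $N$ transitions. Hence $q_i\ge q$ for a constant $q\in(0,1]$ common to all pairs. By martingale convergence, for any deterministic square-summable weights $w_i$,
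\begin{equation}
\label{eq:windows}
\sum_i w_i(J_i-q_i)\quad\text{converges w.p. 1.}
\end{equation}

Take $w_i=1/i$. Kronecker's lemma gives $\nu_1(s,k)\ge\nu_2(s,a,k)\ge qk/(2N)$ for all large $k$. By Assumption~\ref{as:steps}, both $\alpha(\nu_1(s,k))$ and $\alpha(\nu_2(s,a,k))$ then lie eventually between $\alpha(k)$ and $K\alpha(k)$, for a deterministic $K$. This proves (a).

Now take $w_i=\alpha(iN)$, whose sum diverges. Starting far enough out that $\alpha$ is nonincreasing and at most $1$, group consecutive windows into blocks whose weights sum to a number in $[2/q,2/q+1]$. The sum of $\alpha(k)$ over window $i$ lies between $Nw_i$ and $Nw_{i-1}$, so \eqref{eq:blocks} holds after enlarging $K$. For large $m$, summing over the windows $i$ in $B_m$ and using \eqref{eq:windows}, we get
\[
\sum_{k\in B_m}\alpha_k(s)\ge\sum_i w_iJ_i\ge q\sum_i w_i-o(1)\ge2-o(1).
\]
This proves (b).
\end{proof}

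The second lemma removes the noise and the transferred policy from the actor.

\begin{lemma}
\label{lem:actor}
W.p. 1, the following hold for every pair $(s,a)$.
\begin{itemize}
\item[(a)] The sequence $\pn^{(k)}(s,a)+\sum_{j<k}\beta_j(s,a)\,\delta_{V^{(j)}}(s,a)$ has a finite limit.
\item[(b)] The difference $\po^{(k)}(s,a)-\clip(\pn^{(k)}(s,a))$ tends to zero. It is eventually equal to zero if $|\pn^{(k)}(s,a)|\to\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) By \eqref{eq:native}, the increments are $\beta_k(s,a)\bigl(\delta_{V^{(k)}}(s,a)-\delta^{(k)}\bigr)$. They have mean zero given the history up to and including $a^{(k)}$. The second factor is bounded, and $\sum_k\beta_k(s,a)^2\le\sum_n\beta(n)^2<\infty$. So the sequence is a convergent martingale.

(b) Once the pair has occurred, $\po^{(k)}(s,a)=\clip((1-z)x+z\pe(s,a))$ with $x=\pn^{(k)}(s,a)$ and $z=\zeta(\nu_2(s,a,k-1))$. Here $z\to0$ by Lemma~\ref{lem:blocks}(a). Let $z\le1/2$ and $R=2\pt+\|\pe\|$. If $|x|\ge R$, then $x$ and the mixture are clipped to the same endpoint. If $|x|<R$, they differ by at most $z(R+\|\pe\|)$, and so do their clipped values.
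\end{proof}

To compare values, we weight the mean TD errors without normalizing the weights.

\begin{definition}
For a vector $v$ and a policy $p$, let $F_v(p)$ be the vector with entries
\[
F_v(p)(s)=\sum_a e^{p(s,a)/\tau}\,\delta_v(s,a).
\]
\end{definition}

Each term of this sum depends on one entry of $p$ and is monotone in that entry.

\begin{lemma}
\label{lem:id}
For any vector $v$ and any policy $p$, with $\pi=\pi_p$,
\begin{equation}
\label{eq:id}
\bigl[(I-\gamma P_\pi)(V^\pi-v)\bigr](s)=\sum_a\pi(s,a)\delta_v(s,a)=\frac{F_v(p)(s)}{Z_p(s)}.
\end{equation}
The matrix $(I-\gamma P_\pi)^{-1}$ has nonnegative entries and row sums $1/(1-\gamma)$.
\end{lemma}
\begin{proof}
Use $(I-\gamma P_\pi)V^\pi=C_\pi$ and $(I-\gamma P_\pi)^{-1}=\sum_{n\ge0}\gamma^nP_\pi^n$.
\end{proof}

For $p=\po^{(k)}$, the denominator $Z_p(s)$ stays between two positive constants.

\subsection{Convergence analysis}
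Write $v^{(k)}=V^{\pi^{(k)}}$ for the true value of the current strategy. We first record that the critic follows it.

\begin{theorem}
\label{thm:critic}
W.p. 1, $V^{(k)}-v^{(k)}\to0$. Moreover, on almost every sample path on which $v^{(k)}$ is eventually constant,
\[
\sum_k\alpha(k)\,\|V^{(k)}-v^{(k)}\|<\infty .
\]
\end{theorem}

The proof is given in full in the Appendix. It shows that each block contracts the error by the factor $(1+\gamma)/2$, up to a summable noise term and the movement of $v^{(k)}$ within the block.

All remaining arguments for a communicating MDP are deterministic. We fix a sample path on which the conclusions of Lemmas~\ref{lem:blocks} and \ref{lem:actor} and Theorem~\ref{thm:critic} hold. The next theorem is the central step.

\begin{theorem}
\label{thm:value}
The sequence $v^{(k)}$ converges.
\end{theorem}
\begin{proof}
The sequence is bounded, so its limit points form a nonempty compact set. Choose a limit point $v$ with the least sum $\sum_s v(s)$, and suppose that $v^{(k)}\not\to v$. Take $r>0$ so small that $\|v^{(k)}-v\|>r$ infinitely often, and that
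\begin{equation}
\label{eq:sign}
\delta_u(s,a)\text{ has the sign of }\delta_v(s,a)\quad\text{whenever }\|u-v\|\le2r\text{ and }\delta_v(s,a)\ne0 .
\end{equation}
Let $i\to\infty$ along a subsequence with $v^{(i)}\to v$. Let $j=j(i)$ be the first stage from $i$ on with $\|v^{(j)}-v\|>r$.

For large $i$, Theorem~\ref{thm:critic} gives $\|V^{(k)}-v\|\le2r$ for all $i\le k<j$. By Lemma~\ref{lem:actor}(a) and the Cauchy criterion,
\[
\pn^{(j)}(s,a)=\pn^{(i)}(s,a)-\sum_{k=i}^{j-1}\beta_k(s,a)\,\delta_{V^{(k)}}(s,a)+o(1).
\]
If $\delta_v(s,a)>0$, the sum is nonnegative by \eqref{eq:sign}. Since $\clip$ is nondecreasing and $1$-Lipschitz, Lemma~\ref{lem:actor}(b) then gives $\po^{(j)}(s,a)\le\po^{(i)}(s,a)+o(1)$. If $\delta_v(s,a)<0$, we get $\po^{(j)}(s,a)\ge\po^{(i)}(s,a)-o(1)$ in the same way. Pairs with $\delta_v(s,a)=0$ contribute nothing to $F_v$. Comparing term by term, and recalling that $\po$ is bounded, we obtain
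\[
F_v(\po^{(j)})\le F_v(\po^{(i)})+o(1).
\]

The right-hand side tends to zero by \eqref{eq:id}, because $v^{(i)}\to v$. Lemma~\ref{lem:id}, applied to $\po^{(j)}$, now gives $v^{(j)}\le v+o(1)$. Thus any limit point $v'$ of the vectors $v^{(j(i))}$ satisfies $v'\le v$ and $\|v'-v\|\ge r$. Its sum is smaller than that of $v$, a contradiction.
\end{proof}

We can now prove the main result. Let $\Delta$ be the least positive entry of $\delta_{V^*}$, with $\Delta=\infty$ if all actions are optimal, and put
\[
\epsilon=\frac{|\cA|\,\|\delta_{V^*}\|}{1-\gamma}\,e^{-2\pt/\tau}.
\]
For each fixed $\tau$, this number tends to zero as $\pt\to\infty$.

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{as:steps} hold. For every $\tau>0$ and $\pt>0$, all initial tables and every exotic policy $\pe$, the sequences $V^{(k)}$, $\po^{(k)}$ and $\pi^{(k)}$ converge w.p. 1.

If the MDP is communicating, then w.p. 1 the limits $v$ of $V^{(k)}$ and $\pi^\infty$ of $\pi^{(k)}$ satisfy
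\[
V^*\le v=V^{\pi^\infty}\le V^*+\epsilon,
\]
and $\|\pi^\infty-\pi^*\|\le\epsilon/\Delta$ for some optimal strategy $\pi^*$.
\end{theorem}
\begin{proof}
Suppose first that the MDP is communicating. By Theorems~\ref{thm:critic} and \ref{thm:value}, $V^{(k)}$ and $v^{(k)}$ have a common limit $v$.

(i) \textit{Pairs with $\delta_v(s,a)\ne0$.} Each pair occurs infinitely often, so $\sum_k\beta_k(s,a)=\sum_n\beta(n)=\infty$. By Lemma~\ref{lem:actor}(a), $\pn^{(k)}(s,a)$ tends to $-\infty$ if $\delta_v(s,a)>0$ and to $+\infty$ if $\delta_v(s,a)<0$. By Lemma~\ref{lem:actor}(b),
\begin{equation}
\label{eq:frozen}
\po^{(k)}(s,a)=-\pt\operatorname{sign}\delta_v(s,a)\quad\text{for all large }k.
\end{equation}
Only these pairs contribute to $F_v$, so $F_v(\po^{(k)})$ is eventually constant. It tends to zero by \eqref{eq:id}, and hence it is eventually zero. By \eqref{eq:id} again, $v^{(k)}=v$ for all large $k$.

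(ii) \textit{Pairs with $\delta_v(s,a)=0$.} Here $|\delta_{V^{(k)}}(s,a)|\le2\|V^{(k)}-v\|$. By (i), the second part of Theorem~\ref{thm:critic} applies. Since $\beta_k(s,a)=o(\alpha(k))$, the series in Lemma~\ref{lem:actor}(a) converges absolutely. Therefore $\pn^{(k)}(s,a)$ converges, and so does $\po^{(k)}(s,a)$ by Lemma~\ref{lem:actor}(b).

Thus $\po^{(k)}$ has a limit $\po^\infty$. By continuity, $\pi^{(k)}\to\pi^\infty=\pi_{\po^\infty}$ and $V^{\pi^\infty}=v\ge V^*$.

(iii) \textit{Distance to optimality.} By \eqref{eq:frozen}, $\po^\infty$ minimizes every term of $F_v(p)$ over $\|p\|\le\pt$. So every such $p$ has $F_v(p)\ge F_v(\po^\infty)=0$, and Lemma~\ref{lem:id} gives $v\le V^{\pi_p}$. Choose $p=\pt$ on the optimal actions and $p=-\pt$ on the others. Each nonoptimal action then has probability at most $e^{-2\pt/\tau}$. Lemma~\ref{lem:id}, with $V^*$ in place of $v$, yields $V^{\pi_p}\le V^*+\epsilon$. Hence $0\le v-V^*\le\epsilon$, and by \eqref{eq:id},
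\[
\sum_a\pi^\infty(s,a)\,\delta_{V^*}(s,a)=\bigl[(I-\gamma P_{\pi^\infty})(v-V^*)\bigr](s)\le\epsilon .
\]
At each state, $\pi^\infty$ therefore gives the nonoptimal actions a total probability of at most $\epsilon/\Delta$. Moving this probability to an optimal action produces $\pi^*$.

(iv) \textit{General MDPs.} Draw an edge $s\to s'$ whenever $\cP(s'|s,a)>0$ for some $a$. From every state, some closed strongly connected class of this graph is reachable. As the action probabilities are bounded away from zero, the trajectory enters such a class in finite time w.p. 1. Afterwards, the table entries outside the class never change. At the time of entry, the entries and counters inside the class still have their initial values, and their updates use nothing from outside. From then on, the process is a fresh run of TACT on a communicating MDP, which converges by (i) and (ii).
\end{proof}

\section{Analysis of two examples}
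\label{sec:ex}
Two one-state MDPs explain the form of Theorem~\ref{thm:main}.

First, take two actions with costs $0$ and $1$, and let $x\in(0,1)$ be the limiting probability of the costly one. Then $v=x/(1-\gamma)$, and the two mean TD errors are $-x$ and $1-x$. By \eqref{eq:frozen},
\[
x=\frac{1}{1+e^{2\pt/\tau}} .
\]
So the order $e^{-2\pt/\tau}$ cannot be improved. Both entries of $\pn^{(k)}$ diverge, which is why convergence is asserted for $\po^{(k)}$ and not for $\pn^{(k)}$. The projection is also eventually active, however large $\pt$ is. A proof therefore has to handle the boundary, whereas the Lyapunov computation in \cite[Theorem 3]{tact} treats the projection as inactive for large $\pt$.

Second, let all costs be zero and $V^{(1)}=0$. Then every strategy is optimal, $\pn^{(k)}$ never moves, and $\po^{(k)}\to\clip(\pn^{(1)})$. When the optimal strategy is not unique, $\pi^*$ must therefore be allowed to depend on the run.

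\section{Conclusion}
\label{sec:end}
We have proved the convergence theorem for TACT directly from its update rules. A contraction estimate controls the critic, a minimal limit point forces the values to converge, and the projection then makes the value exactly constant, which settles the tied actions. The transferred policy enters only through Lemma~\ref{lem:actor}(b). Because the central step is a proof by contradiction, it gives no convergence rate, unlike the analysis of the projected algorithm in \cite{sbm}. In particular, it does not quantify the early gain from transfer observed in \cite{tact}.

\section*{Appendix}
\begin{proof}[Proof of Theorem~\ref{thm:critic}]
Put $X_k=V^{(k)}-v^{(k)}$ and $P_k=P_{\pi^{(k)}}$. Let $\mathcal{F}_k$ be the history up to and including $s^{(k)}$, so that $\alpha_k(s)$ is $\mathcal{F}_k$-measurable. By \eqref{eq:id} with $v=V^{(k)}$,
\begin{equation}
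\label{eq:noise}
\delta^{(k)}=-\bigl[(I-\gamma P_k)X_k\bigr](s^{(k)})+M_k,\qquad \E[M_k\mid\mathcal{F}_k]=0,
\end{equation}
where $M_k$ is bounded by a constant. For $k_m\le k\le k_{m+1}$, let $W_{m,k}(s)=\sum_{j=k_m}^{k-1}\alpha_j(s)M_j$. Taking maxima over this range of $k$, define
\[
\xi_m=\max_k\|W_{m,k}\|,\qquad \omega_m=\max_k\|v^{(k)}-v^{(k_m)}\|,\qquad d_m=\xi_m+\omega_m .
\]

(i) \textit{The target moves slowly: $\omega_m\to0$.} By Lemma~\ref{lem:blocks}(a) and \eqref{eq:blocks}, $\sum_{k\in B_m}\beta_k(s,a)\to0$. So $\pn$ varies by $o(1)$ between stages $k_m$ and $k_{m+1}$, and by Lemma~\ref{lem:actor}(b) so does $\po$. The map $p\mapsto V^{\pi_p}$ is uniformly continuous on bounded sets, and hence $\omega_m\to0$.

(ii) \textit{The noise is summable: $\sum_m\xi_m<\infty$ w.p. 1.} Define $\xi_m'$ like $\xi_m$, with $\min\{\alpha_j(s),K\alpha(j)\}$ in place of $\alpha_j(s)$. By Lemma~\ref{lem:blocks}(a), w.p. 1 we have $\xi_m'=\xi_m$ for all large $m$. Doob's inequality for each state, together with \eqref{eq:blocks}, gives
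\[
(\E\xi_m')^2=O\Bigl(\sum_{k\in B_m}\alpha(k)^2\Bigr)=O(\alpha(k_m)).
\]
By monotonicity and \eqref{eq:blocks}, $\alpha(k_m)^{1/2}\le\sum_{k\in B_{m-1}}\alpha(k)^{3/2}$ for $m\ge2$. Hence $\sum_m\E\xi_m'<\infty$, which proves the claim.

(iii) \textit{Each block contracts the error.} Take $m$ so large that Lemma~\ref{lem:blocks}(b) applies and all $\alpha_k(s)\le1$ on $B_m$. For $k_m\le k\le k_{m+1}$, put $U_k=V^{(k)}-v^{(k_m)}-W_{m,k}$, so that $\|X_k-U_k\|\le d_m$. For $k\in B_m$, \eqref{eq:critic} and \eqref{eq:noise} give $U_{k+1}(s)=U_k(s)-\alpha_k(s)[(I-\gamma P_k)X_k](s)$, and therefore
\begin{equation}
\label{eq:step}
|U_{k+1}(s)|\le(1-\alpha_k(s))\,|U_k(s)|+\alpha_k(s)\bigl(\gamma\|U_k\|+2d_m\bigr).
\end{equation}
Let $e_m=\|X_{k_m}\|=\|U_{k_m}\|$ and $h=2d_m/(1-\gamma)$. We claim that for all $s$,
\begin{equation}
\label{eq:induct}
|U_k(s)|\le h+\gamma e_m+(1-\gamma)e_m\prod_{j=k_m}^{k-1}(1-\alpha_j(s)).
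\end{equation}
This holds at $k=k_m$. If it holds at $k$, then $\|U_k\|\le h+e_m$. The last bracket in \eqref{eq:step} is then at most $h+\gamma e_m$, and \eqref{eq:induct} follows at $k+1$.

The product in \eqref{eq:induct} is always at most $1$. At $k=k_{m+1}$ it is at most $\exp(-1)<1/2$, by Lemma~\ref{lem:blocks}(b). Returning from $U_k$ to $X_k$, we find
\[
e_{m+1}\le\frac{1+\gamma}{2}\,e_m+\frac{3d_m}{1-\gamma},\qquad
\max_{k\in B_m}\|X_k\|\le e_m+\frac{3d_m}{1-\gamma}.
\]
Since $d_m\to0$ by (i) and (ii), the first inequality gives $e_m\to0$, and the second gives $X_k\to0$. If $v^{(k)}$ is eventually constant, then $\omega_m=0$ for large $m$, so $\sum_m d_m<\infty$. The first inequality then gives $\sum_m e_m<\infty$. The second, together with \eqref{eq:blocks}, gives $\sum_k\alpha(k)\|X_k\|<\infty$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{tact} R. Li, Z. Zhao, X. Chen, J. Palicot, and H. Zhang, ``TACT: A transfer actor-critic learning framework for energy saving in cellular radio access networks,'' \emph{IEEE Trans. Wireless Commun.}, vol. 13, no. 4, 2014; arXiv:1211.6616.
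\bibitem{kb} V. R. Konda and V. S. Borkar, ``Actor-critic--type learning algorithms for Markov decision processes,'' \emph{SIAM J. Control Optim.}, vol. 38, no. 1, pp. 94--123, 1999.
\bibitem{bbg} S. Bhatnagar, V. S. Borkar, and S. Guin, ``Actor-critic or critic-actor? A tale of two time scales,'' arXiv:2210.04470.
\bibitem{gb} S. Guin and S. Bhatnagar, ``Convergent reinforcement learning algorithms for stochastic shortest path problem,'' arXiv:2508.13963.
\bibitem{pl} S. Perkins and D. S. Leslie, ``Asynchronous stochastic approximation with differential inclusions,'' arXiv:1112.2288.
\bibitem{sbm} R. Singh, V. S. Borkar, and E. Moulines, ``Finite-time concentration and convergence rates for projected two-time-scale stochastic approximation with Markov noise,'' arXiv:2609.34791.
\bibitem{howard} R. A. Howard, \emph{Dynamic Programming and Markov Processes}. MIT Press, 1960.
\bibitem{kl} S. Kakade and J. Langford, ``Approximately optimal approximate reinforcement learning,'' in \emph{Proc. ICML}, 2002.
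\bibitem{tsitsiklis} J. N. Tsitsiklis, ``Asynchronous stochastic approximation and Q-learning,'' \emph{Machine Learning}, vol. 16, pp. 185--202, 1994.
\bibitem{nurminskii} E. A. Nurminskii, ``Convergence conditions for nonlinear programming algorithms,'' \emph{Cybernetics}, vol. 8, 1972.
\bibitem{ov} O. Oliviers and G. Vinnicombe, ``Convergence of Monte Carlo optimistic policy iteration: Beyond uniform state-action updates,'' arXiv:2606.10580.
\bibitem{aklm} A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan, ``On the theory of policy gradient methods: Optimality, approximation, and distribution shift,'' \emph{J. Mach. Learn. Res.}, vol. 22, 2021.
\bibitem{puterman} M. L. Puterman, \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.
\bibitem{williams} D. Williams, \emph{Probability with Martingales}. Cambridge University Press, 1991.
\end{thebibliography}

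\end{document}
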